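\documentclass[11pt,leqno]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eh}{\mathfrak{e}_h}
\newcommand{\dd}{\mathfrak{d}_h}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dy}{\,\mathrm{d}y}
\newcommand{\step}[1]{\smallskip\noindent\framebox{#1}\ }

\title{Fractional semilinear optimal control below $C^2$:\\ error estimates and matching lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

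\begin{abstract}
We determine how the accuracy of finite element methods for a fractional semilinear optimal control problem depends on the smoothness of the nonlinearity. The problem has a tracking cost and box constraints, and is posed for the integral fractional Laplacian of order $s\in(0,1)$ on a smooth convex domain in $\R^n$, $n\ge2$. The nonlinearity is monotone and globally Lipschitz in the state. It is either merely Lipschitz ($\kappa=1$) or has a uniformly $(\kappa-1)$-H\"older derivative ($1<\kappa\le2$). Under quadratic growth and on quasi-uniform meshes, we prove that control and state converge in $L^2$ with every order below $\gamma=\min\{2s,1\}/(3-\kappa)$. For $\kappa>1$ the adjoint state converges with every order below $(\kappa-1)\gamma$. For $1\le\kappa<2$ we show, by examples on the unit ball, that these exponents cannot be increased. The optimal control in the examples is constant. The lower bounds hold for the global discrete solutions on every quasi-uniform family of meshes, for every fixed polynomial degree, and also if the control is not discretized. For $s\ge1/2$ the data are $C^\infty$ in the space variable. Thus the known first order estimate for $C^2$ nonlinearities fails for every $\kappa<2$, although Lipschitz continuity suffices for the Laplacian.
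\end{abstract}

\noindent\textbf{Key words.} optimal control problem, integral fractional Laplacian, nonsmooth nonlinearity, quadratic growth, finite elements, lower bounds.

\smallskip
\noindent\textbf{AMS subject classifications.} 35R11, 49K40, 49M25, 65N15, 65N30.

\section{Introduction}
The subject of this work is the best possible order of convergence of finite element methods for a \emph{fractional semilinear optimal control problem}. Let $n\ge2$, $s\in(0,1)$, and let $\Omega\subset\R^n$ be a bounded convex domain with $C^\infty$ boundary. Given $\alpha>0$ and a desired state $u_d$, the problem is to minimize
\begin{equation}\label{eq:J}
J(u,z):=\frac12\|u-u_d\|_{L^2(\Omega)}^2+\frac\alpha2\|z\|_{L^2(\Omega)}^2
\end{equation}
subject to the state equation
\begin{equation}\label{eq:state}
(-\Delta)^su+a(\cdot,u)=z\ \text{ in }\Omega,\qquad u=0\ \text{ in }\R^n\setminus\Omega,
\end{equation}
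and to $\mathfrak a\le z\le\mathfrak b$ a.e.\ in $\Omega$, where $\mathfrak a<\mathfrak b$ are real numbers. Here $(-\Delta)^s$ is the integral fractional Laplacian and $a$ is nondecreasing in $u$.

Ot\'arola \cite{O1} analyzed this problem, with more general costs, and discretized it with piecewise linear states and piecewise constant controls. For $n\in\{2,3\}$ and $s>n/4$, and under a second order sufficient condition and uniform boundedness of the discrete states, he proved that the control converges with order one in $L^2$ \cite[Theorem 7.5]{O1}. He also obtained order $\frac12-\epsilon$ for the state and the adjoint state in the energy norm \cite[Theorem 7.6]{O1}. These results follow the linear--quadratic theory of \cite{DGO}, and they have been extended to Lipschitz polytopes \cite{O2} and to sparse controls \cite{BFOQ}. The semilinear error estimates all require $a$ to be of class $C^2$ in $u$. The existence of optimal controls, in contrast, requires no differentiability \cite[Theorem 4.1]{O1}. It is natural to ask how much of the smoothness the error estimates need.

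For the Laplacian, very little is needed. If $a$ is Lipschitz, the discrete and the continuous cost differ by $O(h^2)$. Quadratic growth, which is the consequence of the second order condition that makes sense without derivatives, then gives a control error $O(h)$. For $(-\Delta)^s$ the same argument yields only half of the expected order, because the costs may differ by about $h^{\min\{2s,1\}}$. We show that this loss is real, and we compute it. We measure the smoothness of $a$ in $u$ by $\kappa\in[1,2]$, where $\kappa=1$ means Lipschitz and $\kappa>1$ means $C^{1,\kappa-1}$. The bounds are global in $u$; see section \ref{sec:assumptions}. Set
\begin{equation}\label{eq:gamma}
\beta:=\kappa-1,\qquad \sigma:=\min\{2s,1\},\qquad \gamma:=\frac{\sigma}{3-\kappa}=\frac{\sigma}{2-\beta}.
\end{equation}
Our results are the following; $\epsilon>0$ is arbitrarily small.
\begin{enumerate}[label=(\roman*)]
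\item \emph{Error estimates:} Under quadratic growth and on quasi-uniform meshes, the $L^2$ errors in the control and the state are $O(h^{\gamma-\epsilon})$. If $\kappa>1$, the $L^2$ error in the adjoint state is $O(h^{\beta\gamma-\epsilon})$; see Theorem \ref{thm:upper}.

\item \emph{Lower bounds:} For $1<\kappa<2$ and each $\epsilon$, there is a problem on the unit ball whose unique solution is $\bar z\equiv1$ and satisfies global quadratic growth. On every quasi-uniform family of meshes, the three errors of every global discrete solution are bounded from below by multiples of $h^{\gamma+\epsilon}$, $h^{\gamma+\epsilon}$, and $h^{\beta\gamma+\epsilon}$; see Theorem \ref{thm:lower}. Neither a higher polynomial degree nor the variational discretization of the control helps. The exponent $\gamma$ is also optimal for $\kappa=1$; see Corollary \ref{cor:sharp}.

\item \emph{Smooth data:} For $s\ge\frac12$, which covers the range of the error estimates in \cite{O1}, the example has $a(x,u)=c(x)\max\{u,0\}^\kappa-f(x)$ on the range of the states, with $c,f,u_d\in C^\infty(\bar\Omega)$. For $s<\frac12$ our data are only continuous in $x$.
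\end{enumerate}
Consequently, the first order estimate of \cite{O1} extends to no class with $\kappa<2$, and the energy estimate for the adjoint state extends to no class with $\kappa<5/3$. For $s\ge\frac12$ and $\kappa=\frac32$, for instance, the optimal exponents are $\frac23$ for the control and $\frac13$ for the adjoint state.

The idea behind the example is as follows. Suppose that the optimal state lies at the singular point of $a$ on an open set, and perturb the control by an amount $t$. The nonsmooth part of the cost is then of size $t^\kappa$. A discretization error $h^\sigma$ changes it by $h^\sigma t^\beta$, and balancing this gain against a price $t^2$ gives $t=h^\gamma$. However, $t^\kappa$ is much larger than $t^2$. The nonsmooth part must therefore cancel for \emph{every} admissible perturbation, while its derivative in the direction of the discretization error must not. We achieve this by making only perturbations near one point cheap. The nonlinear response to them is close to a finite dimensional space, which the adjoint state can annihilate. The discretization error escapes that space. For $s\ge\frac12$ the reason is the boundary singularity, whose effect reaches the interior.

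Several ingredients are borrowed. The estimate of minimizers through quadratic growth is a standard perturbation argument; see \cite[Section 4.4]{BS} for the cases that correspond to $\kappa=1$ and $\kappa=2$. The representation of the error in the cost by the adjoint state is in the spirit of \cite{BR}. The influence of the boundary singularity on interior errors is studied in \cite{BLN}. For the Laplacian, nonsmooth control problems are analyzed in \cite{CCMW} and finite elements for non-Lipschitz state equations in \cite{Vexler}. For $\kappa=2$, the order in (i) is that of \cite{O1,O2}. We know of no earlier error estimates or lower bounds for \eqref{eq:J}--\eqref{eq:state} with $\kappa<2$.

Section \ref{sec:prelim} fixes the setting, and section \ref{sec:upper} contains the error estimates. The example is constructed in section \ref{sec:example}, and the lower bounds are proved in section \ref{sec:lower}.

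\section{Notation and preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner product of $L^2(\Omega)$, and $B_\rho$ for the ball of radius $\rho$ centered at the origin. Constants hidden in $\lesssim$ and $O(\cdot)$ do not depend on $h$ or on the admissible controls involved. They may depend on the data, on $\epsilon$, on the polynomial degree, and on the quasi-uniformity of the meshes. We often abbreviate $a(\cdot,u)$ by $a(u)$ and $\frac{\partial a}{\partial u}(\cdot,u)$ by $a'(u)$.

\subsection{Assumptions}\label{sec:assumptions}
Let $\kappa\in[1,2]$. The following conditions are required to hold with some $M>0$, for a.e.\ $x\in\Omega$ and all $u,v\in\R$.
\begin{enumerate}[label=(H.\arabic*)]
\item\label{H1} $a:\Omega\times\R\to\R$ is a Carath\'eodory function, and $a(\cdot,0),u_d\in L^\infty(\Omega)$.
\item\label{H2} $0\le a(x,u)-a(x,v)\le M(u-v)$ if $u\ge v$.
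\item\label{H3} If $\kappa>1$, then $a$ is of class $C^1$ in $u$ and $|\frac{\partial a}{\partial u}(x,u)-\frac{\partial a}{\partial u}(x,v)|\le M|u-v|^\beta$.
\end{enumerate}

\subsection{The state and adjoint equations}
Let $\tilde H^s(\Omega)$ consist of the functions in $H^s(\R^n)$ that vanish outside $\Omega$, and set
\[
\A(v,w):=\frac{C(n,s)}2\iint_{\R^n\times\R^n}\frac{(v(x)-v(y))(w(x)-w(y))}{|x-y|^{n+2s}}\dx\dy
=\int_{\R^n}|\xi|^{2s}\hat v\,\overline{\hat w}\,\mathrm d\xi .
\]
The norm $\|v\|_s:=\A(v,v)^{1/2}$ dominates $\|v\|$ up to a constant. For $g\in L^2(\Omega)$, we define $Gg\in\tilde H^s(\Omega)$ by $\A(Gg,v)=(g,v)$ for all $v\in\tilde H^s(\Omega)$. We write $Av=g$ to mean $v=Gg$.

By \cite[Theorem 3.1]{O1}, under \ref{H1}--\ref{H2} and for $z\in L^\infty(\Omega)$, problem \eqref{eq:state} has a unique weak solution $u=\mathcal Sz$, and
\begin{equation}\label{eq:Linf}
\|u\|_s+\|u\|_{L^\infty(\Omega)}\lesssim\|z-a(\cdot,0)\|_{L^\infty(\Omega)}
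\end{equation}
with a constant independent of $a$. Testing the difference of two state equations with the difference of the states gives $\|\mathcal Sz_1-\mathcal Sz_2\|\lesssim\|z_1-z_2\|$. Testing with its negative part shows that $\mathcal S$ and $G$ preserve order.

Let $\Z_{ad}:=\{z\in L^2(\Omega):\mathfrak a\le z\le\mathfrak b\}$ and $j(z):=J(\mathcal Sz,z)$. If $\kappa>1$, the adjoint state $p=p(z)$ is the solution of $Ap+a'(u)p=u-u_d$, where $u=\mathcal Sz$. We name the two right-hand sides:
\begin{equation}\label{eq:FP}
F(z):=Au=z-a(u),\qquad P(z):=Ap=u-u_d-a'(u)p .
\end{equation}
By \eqref{eq:Linf}, the functions $u$, $p$, $F(z)$, and $P(z)$ are bounded in $L^\infty(\Omega)$, uniformly for $z\in\Z_{ad}$.

We say that $\bar z\in\Z_{ad}$ satisfies \emph{quadratic growth} if, for some $\mu>0$ and $\varrho\in(0,\infty]$,
\begin{equation}\label{eq:Q}
j(z)\ge j(\bar z)+\mu\|z-\bar z\|^2\qquad\text{for all }z\in\Z_{ad}\text{ with }\|z-\bar z\|\le\varrho .
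\end{equation}
In the setting of \cite{O1}, this follows from the second order sufficient condition \cite[Theorem 4.7]{O1}.

\subsection{Finite element spaces}\label{sec:meshes}
We use the meshes of \cite[Section 5]{O1}. Thus $\{\T_h\}$ is a quasi-uniform family of conforming simplicial meshes, of size $h$, of convex polytopes $\Omega_h\subset\Omega$. The boundary nodes lie on $\partial\Omega$, and $|\Omega\setminus\Omega_h|\lesssim h^2$. For a fixed $r\ge1$, the space $\V_h$ consists of the continuous functions on $\R^n$ that are polynomials of degree at most $r$ on each $T\in\T_h$ and vanish outside $\Omega_h$. The scheme of \cite{O1} has $r=1$.

Let $R_h$ be the $\A$-orthogonal projection onto $\V_h$, and set $G_h:=R_hG$ and $E_h:=G-G_h$. For $g_1,g_2\in L^2(\Omega)$, Galerkin orthogonality gives
\begin{equation}\label{eq:Eh}
(E_hg_1,g_2)=\A\big((I-R_h)Gg_1,(I-R_h)Gg_2\big).
\end{equation}
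In particular, $E_h$ is symmetric and positive semidefinite on $L^2(\Omega)$. Let $\pi_h$ be the $L^2(\Omega_h)$-projection onto piecewise constants, and define
\[
\eh:=\sup_{\|g\|\le1}\|E_hg\|=\sup_{\|g\|\le1}\|(I-R_h)Gg\|_s^2,\qquad
\dd:=\sup_{\|g\|\le1}\|Gg-\pi_hGg\|_{L^2(\Omega_h)} .
\]
The operator $G$ maps $L^2(\Omega)$ boundedly into $H^{s+\sigma/2-\epsilon}(\Omega)$; see \cite{Grubb} and \cite[Proposition 4.9]{O1}. Interpolation estimates then give $\|(I-R_h)Gg\|_s\lesssim h^{\sigma/2-\epsilon}\|g\|$; see \cite{AB} and the proof of \cite[Theorem 5.2]{O1}. Since $\min\{1,s+\sigma/2\}=\sigma$, we have
\begin{equation}\label{eq:linear}
\eh+\dd\lesssim h^{\sigma-\epsilon}\qquad\text{for every }\epsilon>0 .
\end{equation}

\section{Finite element approximation for the optimal control problem}\label{sec:upper}

\subsection{The discrete optimal control problem}
For $z\in\Z_{ad}$, the discrete state $u_h=\mathcal S_hz\in\V_h$ and, if $\kappa>1$, the discrete adjoint state $p_h=p_h(z)\in\V_h$ are the unique solutions of
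\[
u_h=G_h(z-a(u_h)),\qquad p_h=G_h(u_h-u_d-a'(u_h)p_h).
\]
We set $j_h(z):=J(\mathcal S_hz,z)$. The discrete problem is to minimize $j_h$ over a set $\Z_{ad,h}$. This set consists either of the admissible controls that are piecewise constant on $\T_h$, or of all admissible controls on $\Omega_h$ (the variational discretization). As in \cite{O1}, discrete controls are extended to $\Omega\setminus\Omega_h$ by the control $\bar z$ under consideration. With this convention, $j_h$ differs from the discrete cost of \cite{O1} by a constant. Minimizers exist by weak compactness.

\subsection{The error in the cost}
If $\kappa>1$, the leading part of $j-j_h$ is
\[
K_h(z):=(E_hF(z),P(z)).
\]

\begin{lemma}[consistency]\label{lem:cons}
Assume \ref{H1}--\ref{H3} and let $z\in\Z_{ad}$. Then $\|\mathcal Sz-\mathcal S_hz\|+|j(z)-j_h(z)|\lesssim\eh$. If $\kappa>1$, then also
\begin{equation}\label{eq:cons}
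\|p(z)-p_h(z)\|\lesssim\eh^{\beta},\qquad |j(z)-j_h(z)-K_h(z)|\lesssim\eh^{\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
We omit the argument $z$ and set $e:=u-u_h$.

\step{1} We have $\|u-R_hu\|=\|E_hF\|\lesssim\eh$. For $\xi:=R_hu-u_h$, assumption \ref{H2} yields
\[
\|\xi\|_s^2=-(a(u)-a(u_h),\xi)\le-(a(u)-a(R_hu),\xi)\lesssim\eh\|\xi\| .
\]
Hence $\|e\|\lesssim\eh$. The bound for $|j-j_h|$ follows from $j-j_h=(u-u_d,e)-\frac12\|e\|^2$.

\step{2} Let $\kappa>1$. The function $\zeta:=R_hp-p_h$ satisfies
\[
\|\zeta\|_s^2+(a'(u_h)\zeta,\zeta)=\big(e-[a'(u)-a'(u_h)]p-a'(u_h)(p-R_hp),\zeta\big).
\]
Now $\||e|^\beta\|\lesssim\|e\|^\beta$ by H\"older's inequality, $p$ is bounded, and $\|p-R_hp\|\lesssim\eh$. This proves the first estimate in \eqref{eq:cons}.

\step{3} We have $e=E_hF-G_h(a(u)-a(u_h))$, $u-u_d=P+a'(u)p$, and $G_hP=p-E_hP$. Therefore
\[
(u-u_d,e)=K_h+\big(E_hP,a(u)-a(u_h)\big)+\big(p,\,a'(u)e-a(u)+a(u_h)\big).
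\]
The second term is $O(\eh^2)$. By \ref{H3}, the third is bounded by a multiple of $\int_\Omega|e|^\kappa\dx\lesssim\eh^\kappa$.
\end{proof}

\begin{lemma}[dependence on the control]\label{lem:holder}
Assume \ref{H1}--\ref{H3} with $\kappa>1$, and let $z_1,z_2\in\Z_{ad}$. Then $\|F(z_1)-F(z_2)\|\lesssim\|z_1-z_2\|$,
\begin{gather}
\|p(z_1)-p(z_2)\|+\|P(z_1)-P(z_2)\|\lesssim\|\mathcal Sz_1-\mathcal Sz_2\|^\beta,\label{eq:pholder}\\
|K_h(z_1)-K_h(z_2)|\lesssim\eh\big(\|z_1-z_2\|+\|P(z_1)-P(z_2)\|\big)\lesssim\eh\|z_1-z_2\|^\beta .\label{eq:Kholder}
\end{gather}
\end{lemma}

\begin{proof}
The bound for $F$ follows from \ref{H2}. With $u_i=\mathcal Sz_i$ and $p_i=p(z_i)$, we have
\[
A(p_1-p_2)+a'(u_1)(p_1-p_2)=u_1-u_2-[a'(u_1)-a'(u_2)]p_2 .
\]
The norm of the right-hand side is $O(\|u_1-u_2\|^\beta)$. Testing with $p_1-p_2$ bounds $p_1-p_2$, and the equation then bounds $P(z_1)-P(z_2)$. Estimate \eqref{eq:Kholder} follows from the definition of $K_h$.
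\end{proof}

\subsection{Error estimates}

\begin{theorem}[error estimates]\label{thm:upper}
Let $n\ge2$, $s\in(0,1)$, and $\kappa\in[1,2]$. Assume that \ref{H1}--\ref{H3} hold and that $\bar z$ satisfies \eqref{eq:Q}. Let $\bar z_h$ minimize $j_h$ over $\{z\in\Z_{ad,h}:\|z-\bar z\|\le\varrho\}$. Set $\bar u=\mathcal S\bar z$ and $\bar u_h=\mathcal S_h\bar z_h$. Then, for every $\epsilon>0$ and all sufficiently small $h$,
\begin{equation}\label{eq:upper}
\|\bar z-\bar z_h\|+\|\bar u-\bar u_h\|\lesssim\eh^{1/(3-\kappa)}+\dd\lesssim h^{\gamma-\epsilon}.
\end{equation}
If $\kappa>1$, then $\bar p=p(\bar z)$ and $\bar p_h=p_h(\bar z_h)$ satisfy $\|\bar p-\bar p_h\|\lesssim h^{\beta\gamma-\epsilon}$.
\end{theorem}

\begin{proof}
We proceed in two steps.

\step{1} Let $\tilde z_h\in\Z_{ad,h}$ be equal to $\pi_h\bar z$ in $\Omega_h$, and set $\tilde u:=\mathcal S\tilde z_h$. Since $\tilde z_h\to\bar z$ in $L^2(\Omega)$, we have $\|\tilde z_h-\bar z\|\le\varrho$ for small $h$. Write $a(\tilde u)-a(\bar u)=V(\tilde u-\bar u)$ with $0\le V\le M$, and let $q$ solve $Aq+Vq=\frac12(\tilde u+\bar u)-u_d$. Then $\|Aq\|\lesssim1$ and
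\[
\tfrac12\|\tilde u-u_d\|^2-\tfrac12\|\bar u-u_d\|^2=(q,\tilde z_h-\bar z)=(q-\pi_hq,\tilde z_h-\bar z)_{L^2(\Omega_h)} .
\]
Moreover, $\|\tilde z_h\|^2-\|\bar z\|^2=-\|\tilde z_h-\bar z\|^2$. Consequently,
\[
0\le j(\tilde z_h)-j(\bar z)\le C\dd\|\tilde z_h-\bar z\|-\tfrac\alpha2\|\tilde z_h-\bar z\|^2 .
\]
It follows that $\|\tilde z_h-\bar z\|\lesssim\dd$ and $j(\tilde z_h)-j(\bar z)\lesssim\dd^2$.

\step{2} Let $t:=\|\bar z_h-\bar z\|$. We use \eqref{eq:Q}, the inequality $j_h(\bar z_h)\le j_h(\tilde z_h)$, and Lemmas \ref{lem:cons} and \ref{lem:holder}:
\[
\mu t^2\le(j-j_h)(\bar z_h)-(j-j_h)(\tilde z_h)+j(\tilde z_h)-j(\bar z)\lesssim\eh(t+\dd)^\beta+\eh^\kappa+\dd^2 .
\]
For $\kappa=1$ only the first assertion of Lemma \ref{lem:cons} is needed. Since $\kappa(2-\beta)=2+\beta(1-\beta)\ge2$, Young's inequality gives $t\lesssim\eh^{1/(2-\beta)}+\dd$. The remaining bounds follow from Lemma \ref{lem:cons}, the Lipschitz continuity of $\mathcal S$, \eqref{eq:pholder}, and \eqref{eq:linear}.
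\end{proof}

By \eqref{eq:upper}, the constraint $\|z-\bar z\|\le\varrho$ is inactive for small $h$, so $\bar z_h$ is a local solution of the discrete problem. If $\varrho=\infty$, it is an arbitrary global solution.

\begin{remark}[the Laplacian]\label{rem:laplace}
The proof of the first inequality in \eqref{eq:upper} applies without change to $-\Delta$. There $\eh\lesssim h^2$ and $\dd\lesssim h$, so the control error is $O(h)$ for every $\kappa\in[1,2]$.
\end{remark}

\section{Construction of the example}\label{sec:example}
From now on, $\Omega=B_1$, $\mathfrak a=1$, $\mathfrak b=2$, and $1<\kappa<2$, so that $0<\beta<1$. The construction depends on a number $\nu\in(0,1)$ and an even integer $N\ge1/\beta$, which will be chosen in section \ref{sec:lower}. It does not depend on the meshes.

The operator $G$ on the ball has the kernel \cite{BGR,Bucur}
\begin{equation}\label{eq:green}
\mathsf G(x,y)=\frac{c_{n,s}}{|x-y|^{n-2s}}\int_0^{R(x,y)}\frac{\tau^{s-1}}{(1+\tau)^{n/2}}\,\mathrm d\tau,\qquad
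R(x,y)=\frac{(1-|x|^2)(1-|y|^2)}{|x-y|^2},
\end{equation}
with $c_{n,s}>0$. It is positive and smooth off the diagonal. We shall also use interior regularity: if $g$ is bounded and belongs to $C^\infty(\Omega)$, then $Gg\in C^\infty(\Omega)$.

Let $D$ be the ball of radius $\frac18$ centered at $\frac12e_1$, and set $\phi_0:=\mathsf G(\cdot,0)|_{\bar D}$. Fix $c_0\in C_c^\infty(D)$ with $c_0\ge0$ and $c_0\not\equiv0$. We define $c:=c_0W$, where $W\equiv1$ if $s\ge\frac12$, and
\begin{equation}\label{eq:W}
W(x):=2+(2^\omega-1)\sum_{k\ge1}2^{-k\omega}\cos(2^kx_1),\qquad\omega:=\frac{\nu(1-2s)}4,\qquad\text{if }s<\tfrac12 .
\end{equation}
In both cases $1\le W\le3$. Finally, with $T_0:=\|G1\|_{L^\infty(\Omega)}$ and $\tau_+:=\max\{\tau,0\}$, let
\[
b(u):=\kappa\int_0^u\min\{\tau_+,T_0\}^\beta\,\mathrm d\tau .
\]
Thus $b(u)=u_+^\kappa$ for $u\le T_0$, and $b'$ is bounded and $\beta$-H\"older continuous on $\R$.

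\subsection{The response to nonnegative perturbations}
For $0\le v\le1$, let $\Phi(v)$ be the solution $\phi$ of $A\phi+c\,b(\phi)=v$. By comparison, $0\le\Phi(v)\le Gv\le T_0$. Hence
\begin{equation}\label{eq:Phi}
\phi=Gv-G(c\phi^\kappa),\qquad 0\le\Phi(v)-\Phi(v_1)\le G(v-v_1)\quad\text{if }0\le v_1\le v\le1 .
\end{equation}
We write
\[
t(v):=\int_\Omega v\dy,\qquad m(v):=\int_\Omega|y|^Nv(y)\dy .
\]

\begin{lemma}[finite dimensional approximation]\label{lem:rank}
Let $0\le v\le1$.
\begin{enumerate}[label=(\alph*)]
\item If $v$ vanishes outside $B_\rho$, with $\rho\le\frac14$, and $t=t(v)$, then $\|\Phi(v)-t\phi_0\|_{L^\infty(D)}\lesssim t(\rho+t^\beta)$.
\item There are a finite dimensional space $X\subset L^\infty(D)$ and a constant $C_0$, both independent of $v$, such that
\[
\inf_{\xi\in X}\|\Phi(v)^\kappa-\xi\|_{L^1(D)}\le C_0\big(m(v)+\|v\|^2\big).
\]
\end{enumerate}
\end{lemma}

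\begin{proof}
We proceed in four steps.

\step{1} The kernel $\mathsf G$ is smooth on $\bar D\times\bar B_{1/4}$. In the situation of (a), we thus have $Gv=t(\phi_0+O(\rho))$ on $D$. Hence $0\le\Phi(v)\lesssim t$ on $D$, and $\|G(c\Phi(v)^\kappa)\|_{L^\infty(\Omega)}\lesssim t^\kappa$. Assertion (a) follows from \eqref{eq:Phi}.

\step{2} Consider the equation
\begin{equation}\label{eq:IFT}
\mathcal U+\lambda\,G(c\,\mathcal U^\kappa)|_D=\phi_0+\zeta
\end{equation}
in $L^\infty(D)$. Since $\min\phi_0>0$, the map $\mathcal U\mapsto\mathcal U^\kappa$ is of class $C^\infty$ near $\phi_0$. By the implicit function theorem, for $(\zeta,\lambda)$ in a neighborhood of the origin of $L^\infty(D)\times\R$, equation \eqref{eq:IFT} has exactly one solution $\mathcal U(\zeta,\lambda)$ near $\phi_0$. The map $\mathcal F(\zeta,\lambda):=\mathcal U(\zeta,\lambda)^\kappa$ is of class $C^\infty$. We shrink the neighborhood so that the derivatives of $\mathcal F$ up to order $N$ are bounded on it.

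Let $Y$ be the span of the functions $\partial_y^{\mathbf i}\mathsf G(\cdot,0)|_D$ with $0<|\mathbf i|<N$. The restriction of $\mathcal F$ to $Y\times\R$ depends on finitely many variables. Its Taylor polynomial of degree $N-1$ at the origin therefore takes values in a finite dimensional space, which we call $X$.

\step{3} Let $v$ vanish outside $B_\rho$, let $0<t:=t(v)\le\rho$, and set $m:=m(v)$. Here $\rho$ is a small fixed number. The function $t^{-1}\Phi(v)|_D$ solves \eqref{eq:IFT} with $\lambda=t^\beta$ and $\zeta=t^{-1}Gv-\phi_0$. By (a), it coincides with $\mathcal U(\zeta,\lambda)$ if $\rho$ is small enough.

Set $\varsigma:=(m/t)^{1/N}\le\rho$. H\"older's inequality gives $t^{-1}\int|y|^kv\dy\le\varsigma^k$ for $k\le N$. Taylor expansion of $\mathsf G(x,\cdot)$ at the origin then yields $\zeta=\zeta'+\zeta''$, with
\[
\zeta'\in Y,\qquad\|\zeta'\|_{L^\infty(D)}\lesssim\varsigma,\qquad\|\zeta''\|_{L^\infty(D)}\lesssim\varsigma^N .
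\]
Thus $\mathcal F(\zeta,\lambda)=\mathcal F(\zeta',\lambda)+O(\varsigma^N)$ is within $O(\varsigma^N+t^{\beta N})$ of $X$. We multiply by $t^\kappa$ and use $\beta N\ge1$ to obtain
\[
\inf_{\xi\in X}\|\Phi(v)^\kappa-\xi\|_{L^\infty(D)}\lesssim t^\beta m+t^{\kappa+\beta N}\lesssim m+t^2 .
\]
The final bound is trivial if $t=0$. It also holds if $t>\rho$, because $\Phi(v)\le T_0$.

\step{4} For general $v$, let $v_1$ be equal to $v$ in $B_\rho$ and to zero elsewhere. By \eqref{eq:Phi} and the symmetry of $G$,
\[
\|\Phi(v)^\kappa-\Phi(v_1)^\kappa\|_{L^1(D)}\lesssim\|G(v-v_1)\|_{L^1(\Omega)}=(v-v_1,G1)\le T_0\,\rho^{-N}m(v).
\]
It remains to apply step 3 to $v_1$ and to note that $t(v_1)\lesssim\|v\|$.
\end{proof}

\subsection{A weight that detects the discretization error}

\begin{lemma}[choice of the weight]\label{lem:w}
There is $w\in C_c^\infty(D)$ such that $\int_Dc\,w\,\xi\dx=0$ for all $\xi\in X$, and such that the functions
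\[
g:=c\,w\,\phi_0^\beta,\qquad U:=Gg
\]
have the following property. For every family of spaces $\V_h$ as in section \ref{sec:meshes} and all sufficiently small $h$,
\begin{equation}\label{eq:Ulower}
\|U-R_hU\|_s^2\gtrsim h\quad\text{if }s\ge\tfrac12,\qquad\|U-R_hU\|_s^2\gtrsim h^{2s+\nu}\quad\text{if }s<\tfrac12 .
\end{equation}
\end{lemma}

\begin{proof}
Let $D':=\{c_0>0\}$. The functions $w\in C_c^\infty(D')$ with $\int_Dc\,w\,\xi\dx=0$ for all $\xi\in X$ form a subspace $\mathcal W$ of finite codimension.

\step{1} \emph{Choice of $w$ for $s\ge\frac12$.} By \eqref{eq:green}, uniformly as $|x|\uparrow1$,
\[
U(x)=(1-|x|^2)^s\big(\mathcal T(x/|x|)+o(1)\big),\qquad
\mathcal T(\theta):=\frac{c_{n,s}}s\int_Dg(y)\frac{(1-|y|^2)^s}{|y-\theta|^n}\dy .
\]
The functions $y\mapsto|y-\theta|^{-n}$, $\theta\in\partial\Omega$, are analytic in $\Omega$ and blow up at distinct points. They are therefore linearly independent on $D'$. Hence the functionals $w\mapsto\mathcal T(\theta)$ on $C_c^\infty(D')$ are linearly independent, and they cannot all vanish on $\mathcal W$. We choose $w\in\mathcal W$ with $\mathcal T\not\equiv0$. With $\Sigma_\delta:=\{x\in\Omega:1-|x|<\delta\}$, we then have
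\begin{equation}\label{eq:strip}
\|U\|_{L^2(\Sigma_\delta)}=(c_1+o(1))\,\delta^{s+1/2}\quad\text{as }\delta\downarrow0,\qquad c_1>0 .
\end{equation}

\step{2} \emph{The bound for $s\ge\frac12$.} Let $v_h\in\V_h$ and $\lambda\in(0,1)$. Poincar\'e's inequality along radii gives $\|v_h\|_{L^2(\Sigma_{\lambda h})}\lesssim\lambda h\|\nabla v_h\|_{L^2(\Sigma_{\lambda h})}$. An element $T$ that meets $\Sigma_{\lambda h}$ lies in $\bar\Sigma_{2h}$ and satisfies $|T\cap\Sigma_{\lambda h}|\lesssim\lambda h^n$. Together with the inverse estimate $\|\nabla v_h\|_{L^\infty(T)}\lesssim h^{-1-n/2}\|v_h\|_{L^2(T)}$, this yields
\[
\|v_h\|_{L^2(\Sigma_{\lambda h})}\le C\lambda^{3/2}\|v_h\|_{L^2(\Sigma_{2h})},
\]
where $C$ is independent of $\lambda$. Consequently,
\[
\|U\|_{L^2(\Sigma_{\lambda h})}\le(1+C)\|U-v_h\|_{L^2(\Sigma_{2h})}+C\lambda^{3/2}\|U\|_{L^2(\Sigma_{2h})} .
\]
Since $s+\frac12<\frac32$, estimate \eqref{eq:strip} with a small fixed $\lambda$ shows that $\|U-v_h\|_{L^2(\Sigma_{2h})}\gtrsim h^{s+1/2}$. Keeping only $x\in\Omega$ and $y\notin\Omega$ in the definition of $\A$, we see that $\|v\|_s^2\gtrsim\int_\Omega v^2(1-|x|)^{-2s}\dx$ for all $v\in\tilde H^s(\Omega)$. Therefore $\|U-v_h\|_s^2\gtrsim h$.

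\step{3} \emph{The case $s<\frac12$.} Take any $w\in\mathcal W\setminus\{0\}$. Then $g=W\psi$ with $0\ne\psi:=c_0w\phi_0^\beta\in C_c^\infty(D)$. Let $\psi_k:=\psi\cos(2^kx_1)$. In the product $W\cos(2^kx_1)$, the constant term is $\frac12(2^\omega-1)2^{-k\omega}$. All other terms have frequency at least $2^{k-1}$, and their coefficients have a bounded sum. An integration by parts gives, for large $k$,
\[
(g,\psi_k)=\tfrac12(2^\omega-1)2^{-k\omega}\|\psi\|^2+O(2^{-k})\gtrsim2^{-k\omega}.
\]
The transform $\hat\psi_k$ is the mean of two translates of the Schwartz function $\hat\psi$, and $|\xi|^{4s-2}$ is locally integrable. Hence $\|\psi_k\|_s\lesssim2^{ks}$ and $\||\xi|^{2s-1}\hat\psi_k\|_{L^2(\R^n)}\lesssim2^{k(2s-1)}$. An elementwise inverse estimate and \eqref{eq:linear} show that
\[
\|\nabla R_hU\|\lesssim h^{-1}\|R_hU-\pi_hU\|_{L^2(\Omega_h)}\lesssim h^{-1}(\eh+\dd)\lesssim h^{2s-1-\omega}.
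\]
We split $(g,\psi_k)=\A(U-R_hU,\psi_k)+\A(R_hU,\psi_k)$ and obtain
\[
2^{-k\omega}\lesssim2^{ks}\|U-R_hU\|_s+h^{-\omega}(2^kh)^{2s-1}.
\]
Choose $k$ with $h^{-1-\nu}\le2^k<2h^{-1-\nu}$. The last term is then $O(h^{3\omega})$, while $2^{-k\omega}\gtrsim h^{2\omega}$. Thus $\|U-R_hU\|_s\gtrsim h^{(1+\nu)(s+\omega)}$. Finally, $2(1+\nu)(s+\omega)\le2s+2s\nu+4\omega=2s+\nu$.
\end{proof}

\subsection{The data}\label{sec:data}
Take $w$ from Lemma \ref{lem:w}. Let $\chi,\eta\in C^\infty(\R^n)$ have values in $[0,1]$. We require that $\chi$ equal one near the origin and be supported in $B_{1/4}$, and that $\eta$ vanish in $B_{3/4}$ and equal one outside $B_{7/8}$. The supports of $\chi$, $w$, and $\eta$ are disjoint. Set $p_0:=\alpha\chi(|x|^N-1)-w\in C_c^\infty(\Omega)$ and
\[
(\bar u,\bar p):=
\begin{cases}
(\eta U,\ p_0+\eta\,G(\eta U))&\text{if }s\ge\frac12,\\
(U,\ p_0)&\text{if }s<\frac12 .
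\end{cases}
\]
The data of the problem are
\begin{equation}\label{eq:data}
f:=A\bar u-1,\qquad a(x,u):=c(x)\,b(u-\bar u(x))-f(x),\qquad u_d:=\bar u-A\bar p .
\end{equation}

If $s<\frac12$, the functions $c$, $\bar u$, $f=g-1$, and $u_d$ are continuous on $\bar\Omega$. If $s\ge\frac12$, then $\bar u=0$ on $D$, so that $a(x,u)=c(x)b(u)-f(x)$. In this case $(1-\eta)U$ and $(1-\eta)G\bar u$ belong to $C_c^\infty(\Omega)$. It follows that
\[
f=g-1-(-\Delta)^s[(1-\eta)U]\qquad\text{and}\qquad u_d=(-\Delta)^s[(1-\eta)G\bar u-p_0]
\]
belong to $C^\infty(\bar\Omega)$. In both cases \ref{H1}--\ref{H3} hold.

The conclusions of Lemma \ref{lem:w} persist if $w$ is multiplied by a positive constant, and $\bar u$ depends linearly on $w$. We may therefore assume that
\begin{equation}\label{eq:small}
\|w\|_{L^\infty(D)}\le\tfrac\alpha2,\qquad\|G\bar u\|_{L^\infty(\Omega)}\le\tfrac\alpha2,\qquad C_0\|cw\|_{L^\infty(D)}\le\tfrac\alpha4 .
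\end{equation}

\begin{proposition}[properties of the example]\label{prop:example}
For the data \eqref{eq:data}, the control $\bar z\equiv1$ has state $\bar u$ and adjoint state $\bar p$. Let $z=\bar z+v\in\Z_{ad}$ and $\phi=\Phi(v)$. Then $\mathcal Sz=\bar u+\phi$, and
\begin{gather}
\tfrac\alpha4\|v\|^2\le j(z)-j(\bar z)\lesssim m(v)+\|v\|^2,\label{eq:growth}\\
P(z)-P(\bar z)=\phi+\kappa\,c\,w\,\phi^\beta-\kappa\,c\,\phi^\beta\,(p(z)-\bar p).\label{eq:Pdiff}
\end{gather}
Moreover, for all sufficiently small $h$,
\begin{equation}\label{eq:detect}
(E_hF(\bar z),g)\gtrsim h^{\sigma+\nu}.
\end{equation}
\end{proposition}

\begin{proof}
We proceed in three steps.

\step{1} By \eqref{eq:data}, the function $\bar u+\phi$ solves \eqref{eq:state} exactly when $A\phi+c\,b(\phi)=v$. Hence $\mathcal Sz=\bar u+\Phi(v)$, and in particular $\mathcal S\bar z=\bar u$. Since $a'(\bar u)=0$, we have $p(\bar z)=\bar p$. Identity \eqref{eq:Pdiff} follows from \eqref{eq:FP}, because $a'(\bar u+\phi)=\kappa c\phi^\beta$ and $\bar p=-w$ on $D$.

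\step{2} We have $(\bar u-u_d,\phi)=\A(\bar p,\phi)=(\bar p,v-c\phi^\kappa)=(\bar p,v)+(cw,\phi^\kappa)$. Therefore
\[
j(z)-j(\bar z)=(\alpha+\bar p,v)+\tfrac\alpha2\|v\|^2+\tfrac12\|\phi\|^2+(cw,\phi^\kappa).
\]
In $B_{1/4}$, the function $\alpha+\bar p$ equals $\alpha(1-\chi+\chi|x|^N)$. Elsewhere it is bounded and, by \eqref{eq:small}, at least $\alpha/2$. Thus
\begin{equation}\label{eq:multiplier}
\tfrac\alpha2|x|^N\le\alpha+\bar p(x)\lesssim|x|^N\qquad\text{in }\Omega .
\end{equation}
Since $cw$ annihilates $X$, Lemma \ref{lem:rank}(b) and \eqref{eq:small} give $|(cw,\phi^\kappa)|\le\frac\alpha4(m(v)+\|v\|^2)$. Both inequalities in \eqref{eq:growth} follow.

\step{3} By \eqref{eq:Eh}, $(E_hF(\bar z),g)=\A((I-R_h)\bar u,(I-R_h)U)$. If $s<\frac12$, then $\bar u=U$ and \eqref{eq:detect} is \eqref{eq:Ulower}. If $s\ge\frac12$, then $U-\bar u\in C_c^\infty(\Omega)$, and Lagrange interpolation gives $\|(I-R_h)(U-\bar u)\|_s\lesssim h$. Hence, by \eqref{eq:Ulower},
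\[
(E_hF(\bar z),g)\ge\|U-R_hU\|_s\big(\|U-R_hU\|_s-Ch\big)\gtrsim h .\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}
We can now prove the main result.

\begin{theorem}[lower bounds]\label{thm:lower}
Let $n\ge2$, $s\in(0,1)$, $\kappa\in(1,2)$, $\alpha>0$, and $\epsilon>0$. Let $\Omega=B_1$, $\mathfrak a=1$, and $\mathfrak b=2$. There exist $a$ and $u_d$, satisfying \ref{H1}--\ref{H3}, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item The control $\bar z\equiv1$ is the unique global solution, and it satisfies \eqref{eq:Q} with $\mu=\alpha/4$ and $\varrho=\infty$.
\item Consider any family of meshes and any degree $r$ as in section \ref{sec:meshes}, and either choice of $\Z_{ad,h}$. For all sufficiently small $h$, every global minimizer $\bar z_h$ of $j_h$ over $\Z_{ad,h}$ satisfies
\begin{equation}\label{eq:lower}
\|\bar z-\bar z_h\|\gtrsim h^{\gamma+\epsilon},\qquad\|\bar u-\bar u_h\|\gtrsim h^{\gamma+\epsilon},\qquad\|\bar p-\bar p_h\|\gtrsim h^{\beta\gamma+\epsilon}.
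\end{equation}
\item If $s\ge\frac12$, then $a(x,u)=c(x)b(u)-f(x)$ with $c,f,u_d\in C^\infty(\bar\Omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We proceed in five steps.

\step{1} \emph{Parameters.} For $\nu>0$, set
\[
\tau:=(3n+2)\nu,\qquad\nu_1:=\tau+2\nu,\qquad\nu_2:=\frac{2\nu_1}{1-\beta}.
\]
We fix $\nu$ so small that
\begin{equation}\label{eq:nu}
\nu_2+\nu<\beta\min\{(1-\beta)\gamma,\epsilon\},
\end{equation}
and an even integer $N\ge\max\{1/\beta,1/\nu\}$. We take the data of section \ref{sec:data}. Assertions (a) and (c) then follow from \eqref{eq:growth} and from the discussion after \eqref{eq:data}. Define
\[
\ell:=h^{3\nu},\qquad t:=h^{\gamma+\tau},\qquad\Gamma:=t^\beta h^{\sigma+\nu}=h^{2\gamma+\beta\tau+\nu}.
\]
By \eqref{eq:linear}, $\eh\lesssim h^{\sigma-\nu}$. We also have $\kappa\sigma=2\gamma+\beta(1-\beta)\gamma$ and $\sigma+\gamma=2\gamma+(1-\beta)\gamma$. Since $\tau+3\nu<\beta(1-\beta)\gamma$ by \eqref{eq:nu}, we conclude that
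\begin{equation}\label{eq:negl}
\eh^\kappa+\eh h^{\gamma-\nu}\lesssim h^{2\gamma+\beta(1-\beta)\gamma-2\nu}=o(\Gamma),\qquad\Gamma\ge h^2 .
\end{equation}

\step{2} \emph{A competitor.} Let $Q_h$ be the union of the elements that meet $B_\ell$. For small $h$, we have $B_\ell\subset Q_h\subset B_{2\ell}$. Let $v$ be equal to $t/|Q_h|$ on $Q_h$ and to zero elsewhere. Then $t(v)=t$ and $0\le v\lesssim h^{\gamma+2\nu}$. Hence $z_h:=\bar z+v$ belongs to $\Z_{ad,h}$ for small $h$. Moreover,
\[
\|v\|^2\lesssim t^2\ell^{-n}=h^{2\gamma+\tau+2\nu}=o(\Gamma),\qquad m(v)\lesssim t\ell^N\le h^3=o(\Gamma).
\]
By \eqref{eq:growth}, $j(z_h)-j(\bar z)=o(\Gamma)$.

Let $\phi=\Phi(v)$. Lemma \ref{lem:rank}(a) and $\min\phi_0>0$ give $\phi^\beta=t^\beta(\phi_0^\beta+O(\ell+t^\beta))$ on $D$. By \eqref{eq:pholder}, $\|p(z_h)-\bar p\|\lesssim\|v\|^\beta$. We insert both facts into \eqref{eq:Pdiff} and use $t\lesssim\|v\|\lesssim h^\gamma$:
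\[
\|P(z_h)-P(\bar z)-\kappa t^\beta g\|\lesssim h^\gamma+t^\beta(\ell+h^{\beta\gamma}).
\]
In addition, $\|F(z_h)-F(\bar z)\|\lesssim h^\gamma$. Therefore
\[
K_h(z_h)-K_h(\bar z)=\kappa t^\beta(E_hF(\bar z),g)+O\big(\eh h^\gamma+\eh t^\beta(\ell+h^{\beta\gamma})\big).
\]
By \eqref{eq:detect}, the first term is at least a positive multiple of $\Gamma$. The remainder is $o(\Gamma)$. This follows from \eqref{eq:negl} and from $\eh t^\beta(\ell+h^{\beta\gamma})\lesssim h^\nu\Gamma$, which holds because $\beta\gamma>3\nu$. With \eqref{eq:cons} and \eqref{eq:negl}, we arrive at
\begin{equation}\label{eq:gain}
j_h(\bar z)-j_h(z_h)\gtrsim\Gamma .
\end{equation}

\step{3} \emph{The discrete solution.} Let $\bar z_h$ be a global minimizer of $j_h$. From here on we write
\[
\phi:=\mathcal S\bar z_h-\bar u,\qquad q:=p(\bar z_h)-\bar p,\qquad Aq=P(\bar z_h)-P(\bar z).
\]
Theorem \ref{thm:upper}, with $\varrho=\infty$, gives
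\begin{equation}\label{eq:apriori}
\|\phi\|\lesssim\|\bar z_h-\bar z\|\lesssim h^{\gamma-\nu}.
\end{equation}
Since $j(\bar z_h)\ge j(\bar z)$ and $j_h(\bar z_h)\le j_h(z_h)$, estimate \eqref{eq:gain} implies that $(j-j_h)(\bar z_h)-(j-j_h)(\bar z)\gtrsim\Gamma$. By \eqref{eq:cons}, \eqref{eq:Kholder}, and \eqref{eq:apriori},
\[
\Gamma\lesssim\eh^\kappa+\eh h^{\gamma-\nu}+\eh\|Aq\| .
\]
In view of \eqref{eq:negl}, this yields
\begin{equation}\label{eq:Aq}
\|Aq\|\gtrsim t^\beta h^{2\nu}\ge h^{\beta\gamma+\nu_1}.
\end{equation}

\step{4} \emph{From $Aq$ to $q$.} Set $\Pi:=\|q\|+\|\phi\|$ and $I:=\int_Dc\,w^2\phi^\beta\dx$. We test \eqref{eq:Pdiff} with $w$. Since $(Aq,w)=(q,(-\Delta)^sw)$ and $\phi$ is bounded, we obtain $I\lesssim\Pi$. H\"older's inequality for the measure $c\,w^2\dx$ gives
\[
\|c\,w\,\phi^\beta\|^2\lesssim\int_Dc\,w^2\phi^{2\beta}\dx\le I^{\frac{2-2\beta}{2-\beta}}\Big(\int_Dc\,w^2\phi^2\dx\Big)^{\frac\beta{2-\beta}}.
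\]
We combine this with \eqref{eq:Pdiff}, \eqref{eq:apriori}, and \eqref{eq:Aq}:
\[
h^{\beta\gamma+\nu_1}\lesssim\|Aq\|\lesssim\Pi+\Pi^{\frac{1-\beta}{2-\beta}}\,h^{\frac{\beta(\gamma-\nu)}{2-\beta}}.
\]
Thus either $\Pi\gtrsim h^{\beta\gamma+\nu_1}$ or $\Pi^{1-\beta}\gtrsim h^{(1-\beta)\beta\gamma+(2-\beta)\nu_1+\beta\nu}$. In both cases $\Pi\gtrsim h^{\beta\gamma+\nu_2}$. By \eqref{eq:nu} and \eqref{eq:apriori}, $\|\phi\|=o(h^{\beta\gamma+\nu_2})$. Consequently,
\begin{equation}\label{eq:qlower}
\|q\|\gtrsim h^{\beta\gamma+\nu_2}.
\end{equation}

\step{5} \emph{Conclusion.} Estimates \eqref{eq:pholder} and \eqref{eq:qlower} give
\[
\|\bar z_h-\bar z\|\gtrsim\|\phi\|\gtrsim\|q\|^{1/\beta}\gtrsim h^{\gamma+\nu_2/\beta}.
\]
By Lemma \ref{lem:cons}, $\|\bar u_h-\bar u\|\ge\|\phi\|-C\eh$ and $\|\bar p_h-\bar p\|\ge\|q\|-C\eh^\beta$. Condition \eqref{eq:nu} implies that $\gamma+\nu_2/\beta<\sigma-\nu$, so the subtracted terms are negligible. It also implies that $\nu_2/\beta<\epsilon$. This proves \eqref{eq:lower}.
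\end{proof}

\begin{corollary}[optimal exponents]\label{cor:sharp}
Let $n\ge2$, $s\in(0,1)$, and $1\le\kappa<2$. Consider the orders with which the global discrete solutions converge in $L^2(\Omega)$ for all problems on $B_1$ that satisfy \ref{H1}--\ref{H3} and \eqref{eq:Q} with $\varrho=\infty$. On each family of meshes as in section \ref{sec:meshes}, the supremum of these orders is $\min\{2s,1\}/(3-\kappa)$, both for the control and for the state. If $\kappa>1$, it is $(\kappa-1)\min\{2s,1\}/(3-\kappa)$ for the adjoint state.
\end{corollary}

\begin{proof}
For $\kappa>1$, combine Theorems \ref{thm:upper} and \ref{thm:lower}. For $\kappa=1$, note that the examples with exponent $\kappa'>1$ satisfy \ref{H1}--\ref{H2}, and that $\sigma/(3-\kappa')\to\sigma/2$ as $\kappa'\downarrow1$.
\end{proof}

\begin{remark}[the source of the loss]
Let $s\ge\frac12$. The data of the example satisfy all the conditions imposed on $a$ and on the cost in \cite[Theorem 7.5]{O1}, except those on $\partial^2a/\partial u^2$. By \eqref{eq:multiplier}, $\bar p+\alpha\bar z$ is positive except at one point, so the cone of critical directions is $\{0\}$. The optimal control belongs to every discrete control set. Finally, Theorem \ref{thm:upper} gives the order $1-\epsilon$ for $\kappa=2$ without a bound on the discrete states in $L^\infty(\Omega)$. The loss is thus caused by the missing derivative of $a$, and by Remark \ref{rem:laplace} it does not occur for the Laplacian.
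\end{remark}

\begin{remark}[scope]
The lower bounds concern global discrete solutions. These form a sequence of local solutions converging to $\bar z$, as considered in \cite{O1}, but other local solutions may converge faster. The examples depend on $\epsilon$, and we do not decide whether the exponents in Corollary \ref{cor:sharp} are attained. For $s<\frac12$ we use the rough coefficient \eqref{eq:W}, and the optimal exponents for data that are smooth in $x$ remain open in that range.
\end{remark}

\end{document}
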